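\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathscr{O}}
\newcommand{\WW}{\mathscr{W}}

\title[A short proof for non-smooth trust-regions]{A short convergence proof for non-smooth trust-regions with cutting plane oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Noll has shown that a bundle trust-region method for locally Lipschitz functions, driven by any strict cutting plane oracle, has only critical accumulation points. We give a short proof directly from the oracle axioms. Near a non-critical point, all cutting planes predict descent towards one and the same feasible point. As a result, the objective plus a truncated distance decreases along the entire run, and a contradiction follows in a few lines. The proof uses no multipliers, no limits of aggregate subgradients and no classification of subsequences. Level sets may be unbounded, and strictness is needed only at the accumulation point.
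\end{abstract}

\maketitle

\section{Introduction}
Let $f:\R^n\to\R$ be locally Lipschitz and let $C\subset\R^n$ be closed and convex. This note concerns the program
\begin{equation}\label{program}
\min_{x\in C} f(x).
\end{equation}
A point $x^*\in C$ is \emph{critical} if $0\in\partial f(x^*)+N_C(x^*)$, where $\partial f$ is the Clarke subdifferential and $N_C$ the normal cone. In \cite{Noll} Noll studies a bundle trust-region method for \eqref{program} whose cutting planes come from an abstract oracle. His main theorem says that if the oracle is strict and the initial level set is bounded, then all accumulation points of the serious iterates are critical. We give a short, self-contained proof of this theorem (Theorem~\ref{main}) and of the accompanying results on termination of the inner loop (Lemma~\ref{inner}).

The framework of models and oracles goes back to \cite{NPR,Noll10}, and model-based versions of the method appear in \cite{ANR16,ANR18}. The only earlier proof of the theorem that we know is the one in \cite{Noll}, which follows the plan of \cite{ANR16}. It obtains criticality by passing to the limit in the optimality conditions of the subproblems. This takes three estimates for aggregate subgradients and a separate treatment of four kinds of subsequences, sorted by the behavior of the trust-region radius and its multiplier. The last kind requires three interlaced sequences of indices.

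We compare function values instead. If $x^*$ is not critical, there is a single point $w\in C$ at which every working model built near $x^*$ predicts a fixed decrease. Moving towards $w$ gives a decrease proportional to the radius, and strictness then prevents small radii from being reduced. For suitable $\kappa,r>0$ the function
\[
f(x)+\kappa\min\{\|x-x^*\|,r\}
\]
decreases at \emph{every} serious step, whether near $x^*$ or not. So if $x^*$ is an accumulation point, it is the limit. The radius then stays bounded away from $0$, and $f$ drops by a fixed amount infinitely often, which is absurd.

To bound the predicted decrease and the radius from below away from critical points is the classical strategy for smooth trust-regions, see Powell \cite{Powell} and \cite[Section~6.4]{CGT}. Its non-smooth version by Dennis, Li and Tapia \cite{DLT}, see also \cite[Chapter~11]{CGT}, is the closest precedent for our outline. It treats regular functions and has no bundling. Our contribution is to show, by means of the point $w$, that this strategy works for all of Noll's oracles, and to replace its usual summation over excursions from a neighborhood by the monotone function above. Adding a multiple of a distance to $f$ is a device familiar from Ekeland's principle \cite{Ekeland}.

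Other recent convergence proofs concern different algorithms. The one in \cite{CDM} relies on resetting the radius above a fixed threshold after each successful step. Manns \cite{Manns} avoids a reset under quantitative hypotheses on a criticality measure, and \cite{GU} uses higher-order cutting plane models on trust regions of vanishing size.

Sections~\ref{sect_oracle} and~\ref{sect_method} state the axioms and the algorithm. Section~\ref{sect_conv} contains the proofs, and Section~\ref{sect_appl} applies the theorem to two oracles. No result of \cite{Noll} is used in the proofs. We need only elementary convex analysis \cite{Rock} and the facts that $\partial f$ has nonempty compact convex values, is locally bounded, and has closed graph \cite{Clarke}.

\section{Cutting plane oracles}\label{sect_oracle}
Fix any norm $\|\cdot\|$ on $\R^n$, with closed balls $B(x,r)$. An oracle assigns to a serious iterate $x$ and a trial point $z$ a nonempty set $\OO(z,x)$ of affine functions $m=a+g^\T(\cdot-x)$, which we call \emph{cuts at $x$}. We identify $m$ with the pair $(a,g)$. As in \cite[Section~3]{Noll}, $\OO$ is a \emph{cutting plane oracle} for $f$ if it is bounded on bounded sets and the following axioms hold for some $M>0$.
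\begin{itemize}
\item[$(\OO_1)$] Every $(a,g)\in\OO(z,x)$ has $a\le f(x)$. The set $\OO(x,x)$ contains an \emph{exactness plane}, that is, a pair $(f(x),g)$ with $g\in\partial f(x)$.
\item[$(\OO_2)$] Whenever $z_i\in B(x,M)$ and $(a_i,g_i)\in\OO(z_i,x)$ converges to $(f(x),g)$, we have $g\in\partial f(x)$.
\item[$(\OO_3)$] Whenever $z_i\to x$, there are $m_i\in\OO(z_i,x)$ and $\epsilon_i\to0^+$ with $f(z_i)\le m_i(z_i)+\epsilon_i\|z_i-x\|$.
\item[$(\OO_4)$] Whenever $(x_i,y_i,z_i)\to(x,y,z)$ and $m_i\in\OO(z_i,x_i)$, there are $z'\in B(x,M)$ and $m'\in\OO(z',x)$ with $\limsup_i m_i(y_i)\le m'(y)$.
\end{itemize}
The oracle is \emph{strict at $x$} if in addition:
\begin{itemize}
\item[$(\widehat\OO_3)$] Whenever $x_i,z_i\to x$, there are $m_i\in\OO(z_i,x_i)$ and $\epsilon_i\to0^+$ with $f(z_i)\le m_i(z_i)+\epsilon_i\|z_i-x_i\|$.
\end{itemize}
It is \emph{strict} if this holds at every $x$. The \emph{envelope} of $\OO$ is
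\[
\phi(y,x)=\sup\{m(y): m\in\OO(z,x),\ z\in B(x,M)\}.
\]
From $(\OO_1)$, and from $(\OO_4)$ applied to constant sequences, we get
\begin{equation}\label{envelope}
\phi(x,x)=f(x),\qquad m\le\phi(\cdot,x)\quad\text{for every cut $m$ at $x$.}
\end{equation}

\begin{remark}\label{restricted}
One may also impose $(\OO_4)$ only for $z_i\in B(x_i,M)$, provided the algorithm calls $\OO(z,x)$ only for $z\in B(x,M)$. Then \eqref{envelope} holds for all cuts that occur, and the proofs below are unchanged.
\end{remark}

\section{Non-smooth trust-region method}\label{sect_method}
We describe the method of \cite[Section~4]{Noll}. Its parameters are $0<\gamma<\widetilde\gamma<1$, $\gamma<\Gamma\le1$ and $0<\theta\le1\le\Theta$. Each serious iterate $x^j\in C$ comes with a symmetric matrix $Q_j\succeq0$. These matrices are bounded, so there is $q>0$ with
\[
|u|_{Q_j}^2:=u^\T Q_ju\le q\|u\|^2\qquad\text{for all $u$ and $j$.}
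\]
Within one inner loop we write $x=x^j$ and $Q=Q_j$.

\subsection{Tangent program and trial steps}
At inner counter $k$ we have a radius $R_k>0$ and a bounded set $\WW_k$ of affine functions. The first- and second-order working models are
\[
\phi_k(\cdot,x)=\sup_{m\in\WW_k}m,\qquad
\Phi_k(\cdot,x)=\phi_k(\cdot,x)+\tfrac12|\cdot-x|_Q^2 .
\]
Both are finite and convex. Let $y^k$ solve the \emph{tangent program}
\begin{equation}\label{tangent}
\min\{\Phi_k(y,x): y\in C\cap B(x,R_k)\},
\end{equation}
and put $D_k=f(x)-\Phi_k(y^k,x)$. A \emph{trial step} is any $z^k\in C$ with
\begin{equation}\label{trial}
\Delta_k:=f(x)-\Phi_k(z^k,x)\ge\theta D_k,\qquad \|z^k-x\|\le\Theta\|y^k-x\| .
\end{equation}
Since $x\in C$ is interior to the trust region, optimality of $y^k$ provides a subgradient $g_k^*$ of $\phi_k(\cdot,x)+i_C$ at $y^k$, where $i_C$ is the indicator function of $C$, such that
\begin{equation}\label{normal}
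\bigl(g_k^*+Q(y^k-x)\bigr)^\T(y-y^k)\ge0\qquad\text{for all }y\in B(x,R_k).
\end{equation}
The \emph{aggregate plane} is $m_k^*=\phi_k(y^k,x)+g_k^{*\T}(\cdot-y^k)$. By the subgradient inequality, $m_k^*\le\phi_k(\cdot,x)$ on $C$.

\subsection{Working models}
The set $\WW_1$ consists of cuts at $x$. When $z^k$ is rejected, a new set $\WW_{k+1}$ is formed. The rules are:
\begin{itemize}
\item[$(W_1)$] Each $\WW_k$ contains an exactness plane from $\OO(x,x)$.
\item[$(W_2)$] $m_k^*\in\WW_{k+1}$.
\item[$(W_3)$] $\OO(z^k,x)\subset\WW_{k+1}$.
\item[$(W_4)$] Any other member of $\WW_{k+1}$ belongs to $\WW_k$ or is a cut at $x$.
\end{itemize}
This wording admits the recycled and anticipated cuts of \cite{Noll}. It is understood that the points at which the oracle is called during one inner loop form a bounded set, as the trial steps automatically do.

Aggregation does not raise the model on $C$. Hence \eqref{envelope}, $(W_1)$ and induction on $k$ give
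\begin{equation}\label{below}
\phi_k(\cdot,x)\le\phi(\cdot,x)\ \text{ on } C,\qquad \phi_k(x,x)=f(x).
\end{equation}

\subsection{Algorithm}
Start with $x^1\in C$ and $R_1^\sharp>0$. For $j=1,2,\dots$ perform the following steps with $x=x^j$.
\begin{enumerate}
\item[1.] Stop if $x$ is critical. Otherwise set $k=1$, $R_1=R_j^\sharp$, and choose $\WW_1$.
\item[2.] Solve \eqref{tangent}, choose a trial step $z^k$, and compute
\[
\rho_k=\frac{f(x)-f(z^k)}{\Delta_k}.
\]
\item[3.] (Serious step.) If $\rho_k\ge\gamma$, leave the inner loop with $x^{j+1}=z^k$. Put $R_{j+1}^\sharp=2R_k$ if $\rho_k\ge\Gamma$, and $R_{j+1}^\sharp=R_k$ otherwise.
\item[4.] (Null step.) If $\rho_k<\gamma$, form $\WW_{k+1}$ and compute
\[
\widetilde\rho_k=\frac{f(x)-\phi_{k+1}(z^k,x)}{\Delta_k}.
\]
Put $R_{k+1}=R_k$ if $\widetilde\rho_k<\widetilde\gamma$, and $R_{k+1}=R_k/2$ otherwise. Increase $k$ and return to step~2.
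\end{enumerate}
Lemma~\ref{local}(i) below, with $x^*=x$, shows that $\Delta_k>0$. So the quotients are defined, and every serious step decreases $f$.

\section{Convergence}\label{sect_conv}
Two lemmas describe the method near a non-critical point. The results on the inner and the outer loop follow from them, independently of each other.

\subsection{Two technical lemmas}

\begin{lemma}\label{point}
Suppose $x^*\in C$ is not critical. Then there are $w\in C$ and $\delta>0$ such that, for all $x$ in a neighborhood of $x^*$,
\begin{equation}\label{low}
\|w-x\|\le1\qquad\text{and}\qquad\phi(w,x)\le f(x)-2\delta .
\end{equation}
\end{lemma}

\begin{proof}
1) Separate $0$ from the closed convex set $\partial f(x^*)+N_C(x^*)$. This gives a vector $d$ in the polar of $N_C(x^*)$, which is the closure of $\R_+(C-x^*)$, such that
\begin{equation}\label{direction}
g^\T d<0\qquad\text{for all }g\in\partial f(x^*).
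\end{equation}
As $\partial f(x^*)$ is compact, \eqref{direction} survives small perturbations of $d$. After perturbing and rescaling we may assume $x^*+d\in C$ and $\|d\|<1$.

2) We claim that $\phi(x^*+d/i,x^*)<f(x^*)$ for some integer $i\ge1$. Otherwise there are, for every $i$, a point $z_i\in B(x^*,M)$ and a cut $(a_i,g_i)\in\OO(z_i,x^*)$ with
\[
a_i+g_i^\T d/i\ge f(x^*)-1/i^2 .
\]
The $g_i$ are bounded and $a_i\le f(x^*)$, so $a_i\to f(x^*)$ and $g_i^\T d\ge-1/i$. An accumulation point $g$ of the $g_i$ then satisfies $g^\T d\ge0$, and lies in $\partial f(x^*)$ by $(\OO_2)$. This contradicts \eqref{direction}.

3) Put $w=x^*+d/i\in C$ for such an $i$, and choose $\delta>0$ with $\phi(w,x^*)<f(x^*)-2\delta$. Clearly $\|w-x\|\le1$ near $x^*$. If the second inequality in \eqref{low} failed along a sequence $x_l\to x^*$, there would be $z_l\in B(x_l,M)$ and $m_l\in\OO(z_l,x_l)$ with $m_l(w)>f(x_l)-2\delta$. Along a subsequence where $z_l$ converges, $(\OO_4)$ would give $\phi(w,x^*)\ge f(x^*)-2\delta$, a contradiction.
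\end{proof}

\begin{lemma}\label{local}
Suppose $x^*\in C$ is not critical. Then there are $\delta,r>0$ such that, at every counter $k$ of every inner loop with serious iterate $x\in B(x^*,r)$,
\begin{enumerate}
\item[(i)] $D_k\ge\delta\min\{R_k,r\}$;
\item[(ii)] $R_k\ge\min\{R_1,r/2\}$, provided $\OO$ is strict at $x^*$ or $x=x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Take $w,\delta$ from Lemma~\ref{point}, and choose $0<r\le\min\{1,2\delta/q\}$ such that \eqref{low} holds on $B(x^*,r)$. With $t=\min\{R_k,r\}$, the point $x+t(w-x)$ is feasible for \eqref{tangent}. By convexity, \eqref{below} and \eqref{low},
\[
\Phi_k(y^k,x)\le(1-t)f(x)+t\phi(w,x)+\tfrac12qt^2\le f(x)-\delta t .
\]
This is (i), and it remains true if $r$ is decreased.

2) Let $\OO$ be strict at $x^*$ and put $\epsilon=(\widetilde\gamma-\gamma)\theta\delta/\Theta$. By $(\widehat\OO_3)$ we can decrease $r$ so that, for all $x\in B(x^*,r)$ and $z\in B(x,\Theta r)$, some $m\in\OO(z,x)$ satisfies $f(z)\le m(z)+\epsilon\|z-x\|$. Without strictness, $(\OO_3)$ gives the same for $x=x^*$.

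Consider a null step with $R_k\le r$. Then $\|z^k-x\|\le\Theta R_k$, so $(W_3)$ gives $f(z^k)\le\phi_{k+1}(z^k,x)+\epsilon\Theta R_k$. Also $\Delta_k\ge\theta\delta R_k$ by \eqref{trial} and (i). Therefore
\[
\widetilde\rho_k=\rho_k+\frac{f(z^k)-\phi_{k+1}(z^k,x)}{\Delta_k}
<\gamma+\frac{\epsilon\Theta}{\theta\delta}=\widetilde\gamma .
\]
Thus only radii larger than $r$ are ever halved, which proves (ii).
\end{proof}

\begin{remark}
Lemma~\ref{point} uses $(\OO_2)$ and $(\OO_4)$ much as \cite[Section~3]{Noll} does in showing that the envelope is a model. The identity relating $\widetilde\rho_k$ to $\rho_k$ is taken from \cite{ANR16,Noll}. There the denominator is bounded below in terms of $\|g_k^*\|\,\|z^k-x\|$, which makes it necessary to follow the aggregate subgradients from one loop to another. Estimate (i) involves only the radius.
\end{remark}

\subsection{Finite termination of the inner loop}
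Since cuts may be discarded, termination needs a hypothesis: \cite[Section~5.2]{Noll} exhibits an inner loop with $Q=0$ which cycles at a non-critical point. Termination is proved there for $Q\succ0$ under either of two safeguards. The first is to fall back on $z^k=y^k$ whenever a null step would leave the radius unchanged. The second, after \cite{HU}, is to require $z^k-y^k\to0$. Both are instances of the following condition.
\begin{itemize}
\item[$(A)$] $Q\succ0$, and there are $\nu_k\to0^+$ such that $\|z^k-y^k\|\le\nu_k$ at every null step with $R_{k+1}=R_k$.
\end{itemize}
The next lemma does not need strictness. Part 1) of its proof is Kiwiel's aggregation argument \cite{Kiwiel}, which is also used in \cite{Noll}.

\begin{lemma}\label{inner}
In the inner loop at a non-critical point $x$, the radius is halved only finitely often. If $(A)$ holds, the loop ends with a serious step.
\end{lemma}

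\begin{proof}
The first claim is Lemma~\ref{local}(ii) with $x^*=x$. Suppose $(A)$ holds and the loop is infinite. We consider only $k$ so large that $R_k=R$ is constant. Then $\widetilde\rho_k<\widetilde\gamma$ and $\|z^k-y^k\|\le\nu_k$.

1) Use $(W_2)$, expand the quadratic at $y^k$, and apply \eqref{normal}:
\begin{align*}
\Phi_{k+1}(y^{k+1},x)&\ge m_k^*(y^{k+1})+\tfrac12|y^{k+1}-x|_Q^2\\
&\ge\Phi_k(y^k,x)+\tfrac12|y^{k+1}-y^k|_Q^2 .
\end{align*}
So $D_k$ decreases to a limit $D$, which is positive by Lemma~\ref{local}(i). Since $Q\succ0$, we also get $y^{k+1}-y^k\to0$, and hence $y^{k+1}-z^k\to0$.

2) As $\widetilde\rho_k<\widetilde\gamma$, some $m_k\in\WW_{k+1}$ satisfies
\[
m_k(z^k)>f(x)-\widetilde\gamma\Delta_k>\Phi_k(z^k,x)\ge\phi_k(z^k,x).
\]
Since $z^k\in C$, this plane is neither $m_k^*$ nor a member of $\WW_k$, so it is a cut. The oracle being bounded on bounded sets, the $m_k$ have a common Lipschitz constant $L$. Thus
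\[
D_{k+1}\le f(x)-m_k(y^{k+1})\le\widetilde\gamma\Delta_k+L\|y^{k+1}-z^k\| .
\]
The point $x+\frac{R}{R+\nu_k}(z^k-x)$ is feasible for \eqref{tangent}, so convexity of $\Phi_k(\cdot,x)$ gives $\Delta_k\le(1+\nu_k/R)D_k$. In the limit we obtain $D\le\widetilde\gamma D$, contradicting $D>0$.
\end{proof}

\subsection{Convergence of the outer loop}
If every inner loop terminates, as it does under $(A)$, the algorithm either stops at a critical point or generates infinitely many serious iterates. It remains to treat the second case, for which $(A)$ is not needed.

\begin{theorem}\label{main}
Let $x^j$ be an infinite sequence of serious iterates generated with a cutting plane oracle $\OO$, and let $x^*$ be an accumulation point at which $\OO$ is strict. Then $x^*$ is a critical point of \eqref{program}. In particular, for a strict oracle all accumulation points are critical.
\end{theorem}

\begin{proof}
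Suppose $x^*\in C$ is not critical, and take $\delta,r$ from Lemma~\ref{local}. Let $\bar R_j$ be the radius at which $x^{j+1}$ is accepted, so that $\|x^{j+1}-x^j\|\le\Theta\bar R_j$. The acceptance test, \eqref{trial} and Lemma~\ref{local}(i) give
\begin{equation}\label{descent}
f(x^j)-f(x^{j+1})\ge\gamma\theta\delta\min\{\bar R_j,r\}\qquad\text{if }x^j\in B(x^*,r).
\end{equation}

1) Define
\[
h(x)=\min\{\|x-x^*\|,r\},\qquad V=f+\frac{\gamma\theta\delta}{\Theta}\,h .
\]
Then $V(x^{j+1})\le V(x^j)$ for all $j$. Indeed, if $x^j\notin B(x^*,r)$, then $h(x^j)=r$ is maximal and $f$ decreases. If $x^j\in B(x^*,r)$, combine \eqref{descent} with
\[
h(x^{j+1})-h(x^j)\le\min\{\|x^{j+1}-x^j\|,r\}\le\Theta\min\{\bar R_j,r\}.
\]
The sequences $f(x^j)$ and $V(x^j)$ are therefore both monotone, and by continuity both accumulate at $f(x^*)=V(x^*)$. So both converge to this value. Hence $h(x^j)\to0$, that is, $x^j\to x^*$.

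2) Choose $j_0$ with $x^j\in B(x^*,r)$ for all $j\ge j_0$. The inner loop at $x^{j+1}$ starts with radius at least $\bar R_j$, so Lemma~\ref{local}(ii) gives $\bar R_{j+1}\ge\min\{\bar R_j,r/2\}$ for $j\ge j_0$. Thus $\bar R_j\ge\min\{\bar R_{j_0},r/2\}$ for all $j\ge j_0$. Now \eqref{descent} forces $f(x^j)\to-\infty$, contradicting $f(x^j)\to f(x^*)$.
\end{proof}

\begin{remark}
This contains the theorem of \cite[Section~5.3]{Noll}. The hypothesis made there that $\{x\in C: f(x)\le f(x^1)\}$ is bounded is needed only to ensure that accumulation points exist.
\end{remark}

\begin{remark}\label{used}
All that Theorem~\ref{main} uses about the working models is convexity, \eqref{below} and $(W_3)$. All it uses about the radius update at a serious step is $R_{j+1}^\sharp\ge\bar R_j$, so the radius may be capped.
\end{remark}

\begin{remark}
Estimate \eqref{descent} does not use strictness. So strictness is superfluous if $\bar R_j$ is bounded away from $0$ along a subsequence $x^j\to x^*$. It is also superfluous if, along such a subsequence, the point $y^k$ at acceptance minimizes $\Phi_k(\cdot,x^j)$ over all of $C$, because one may then take $t=r$ in the proof of Lemma~\ref{local}(i). This recovers the remark which closes \cite[Section~5.3]{Noll}.
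\end{remark}

\section{Applications}\label{sect_appl}
We spell out the result for two of the oracles considered in \cite{Noll}.

\begin{example}[Downshifted tangents]
Fix $c>0$, and let $\OO^\downarrow(z,x)$ consist of the planes $m=f(z)+g^\T(\cdot-z)-s$, where $g\in\partial f(z)$ and
\[
s=\bigl[f(z)+g^\T(x-z)-f(x)+c\|z-x\|^2\bigr]_+ .
\]
Then $m(x)\le f(x)-c\|z-x\|^2$, with equality for $z=x$. This gives $(\OO_1)$. It also forces $z_i\to x$ in $(\OO_2)$, so that $(\OO_2)$ holds because $\partial f$ has closed graph. The closed graph and local boundedness of $\partial f$ give $(\OO_4)$ in the form of Remark~\ref{restricted}, with $z'=z$ and any $M$.

Let $f$ be lower $C^1$ \cite{Spingarn}, that is, for every $\epsilon>0$ each point has a neighborhood on which $f(z)+g^\T(x-z)-f(x)\le\epsilon\|z-x\|$ for all $x,z$ and all $g\in\partial f(z)$. On that neighborhood
\[
f(z)-m(z)=s\le(\epsilon+c\|z-x\|)\|z-x\|,
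\]
so $\OO^\downarrow$ is strict. Theorem~\ref{main} therefore applies to every infinite run in which the oracle is called within a bounded distance of the serious iterates. If the oracle is called only at serious iterates and at present or past trial steps, this holds when $C$ is bounded, or when the level set is bounded and the radius is capped as in Remark~\ref{used}.
\end{example}

\begin{example}[The standard oracle]
Let $\OO^\sharp(z,x)$ consist of the pairs $(f(x),g)$ where $g$ maximizes $g^\T(z-x)$ over $\partial f(x)$. The maximum is the Clarke derivative $f^\circ(x,z-x)$, whose definition gives $(\OO_3)$. Axioms $(\OO_1)$ and $(\OO_2)$ are immediate, and $(\OO_4)$ holds with $z'=x$.

If $f$ is strictly differentiable at $x^*$, then subgradients at points $x_i\to x^*$ converge to $\nabla f(x^*)$, and it follows that $\OO^\sharp$ is strict at $x^*$. By Theorem~\ref{main}, for any locally Lipschitz $f$, a non-critical accumulation point of this method must be a point where $f$ is not strictly differentiable.
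\end{example}

\end{document}
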